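\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\cert}{\mathbf{c}}
\newcommand{\id}{\mathit{id}}
\newcommand{\med}{\mathrm{med}}
\newcommand{\minsum}{\textsc{MinSum}}
\newcommand{\minmax}{\textsc{MinMax}}
\newcommand{\Liquid}{\textsc{Liquid}}
\newcommand{\Favour}{\textsc{Favour}}
\newcommand{\Serial}{\textsc{Serial}}

\title{Which multi-agent ranked delegations\\ can be unravelled Pareto optimally?}
\author{Claude}
\date{Autonomous unpublished manuscript}

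\begin{document}
\maketitle

\begin{abstract}
In smart voting, each agent ranks several delegations, each a function of other agents' votes, and an unravelling procedure selects one entry per ballot so that all votes can be computed. We classify the ballot languages extending liquid democracy by whether Pareto optimality can be combined with tractability and with good incentives. On a binary issue, if the delegation functions are all monotone or all parity functions, we find in polynomial time a \emph{faithful} unravelling: one that skips a delegation only when it would cause a cycle. Faithful unravellings are Pareto optimal. For every other binary language they may not exist, and it is NP-hard to find any Pareto optimal unravelling at all. We prove a corresponding dichotomy for neutral languages on larger domains. On every finite domain, we characterise the languages for which Pareto optimality is compatible with cast-participation, and those for which it is compatible with truthful ranking of delegations. Single-agent delegation is the only language in both classes.
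\end{abstract}

\section{Introduction}

Liquid democracy lets a voter copy the vote of someone she trusts, who may in turn copy someone else. The \emph{smart voting} model of Colley, Grandi and Novaro~\cite{CGN} lets her rely on several people at once, for instance on the majority of three colleagues. Because delegations can form cycles, she submits a ranked list of them, followed by a backup vote. An \emph{unravelling procedure} decides which entry of each list is used, and records these choices in a \emph{certificate}.

The procedures of~\cite{CGN} leave the organiser of an election with a dilemma. The rule \minsum{} returns Pareto optimal certificates, but it is NP-hard to compute. The greedy procedures are fast, but they can discard a voter's preferred delegation to nobody's benefit. Tyrovolas, Constantinescu and Elkind~\cite{TCE} later showed that allowing any monotone multi-agent delegation already makes \minsum{} hard. Moreover, the guarantee in~\cite{CGN} that voters do best by voting directly for what they want covers only single-agent delegations.

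Are these shortcomings due to the particular procedures, or to multi-agent delegation itself? We answer this question by considering all procedures at once. Our starting point is the intended meaning of a ranked ballot: a delegation should be skipped only if it would cause a cycle. We call a certificate \emph{faithful} if this holds for every agent. None of the six procedures of~\cite{CGN} guarantees faithfulness. It is not even clear that it can be achieved, since repairing the treatment of one agent may change her vote, and thereby create cycles elsewhere.

\subsection{Our contribution}

A \emph{language} is a set of permitted delegation functions. Throughout, languages include single-agent delegation, and in complexity statements we assume that necessary winners of delegations can be computed in polynomial time. Section~\ref{sec:model} gives the definitions. It also shows that faithful certificates are Pareto optimal, and that they are the equilibria of the game in which agents choose their own entries.

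Section~\ref{sec:complexity} proves our main result, a dichotomy (Theorem~\ref{thm:main}). On a binary issue, every profile of monotone ballots has a faithful certificate, which can be found in polynomial time. This covers arbitrary mixtures of conjunctions, disjunctions and weighted majorities, in ballots of any length. The faithful outcomes form a lattice, and in each of them \emph{every agent casts the vote prescribed by her first choice} (Theorem~\ref{thm:mon}). Faithful certificates are also easy to find for \emph{rigid} languages, whose functions can never be evaluated with an input missing. On a binary issue these are the parity functions. For every remaining binary language, and for every non-rigid neutral language on three or more alternatives, deciding whether a faithful certificate exists is NP-complete. For these languages no polynomial-time procedure is Pareto optimal unless $\mathrm P=\mathrm{NP}$.

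Section~\ref{sec:incentives} takes up the analysis of manipulation proposed as future work in~\cite{CGN}, on arbitrary finite domains. A Pareto optimal procedure can satisfy cast-participation exactly for binary monotone languages and for single-agent delegation (Theorem~\ref{thm:cast}). It can make truthful ranking a dominant strategy exactly for rigid languages (Theorem~\ref{thm:truth}). Both impossibilities cover randomised procedures, and neither needs a complexity assumption.

\subsection{Related work}

\paragraph{Multi-agent delegations.}
The closest work is~\cite{TCE}, which classifies the complexity of \minsum{} and \minmax{} within the binary monotone languages. The first is tractable only for single-agent delegation, and the second only for disjunctions alone or conjunctions alone, unless $\mathrm P=\mathrm{NP}$. Those results concern two objectives, whereas our lower bound concerns every Pareto optimal procedure. For single-agent delegation, \cite{TCE} constructs optimal outcomes that are most favourable to a given alternative, and derives a participation property from them. Our monotone procedure breaks ties in the same spirit. The observation that negation harms participation appears in both~\cite{CGN} and~\cite{TCE}.

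\paragraph{Ranked delegations.}
Cast- and guru-participation are due to Kotsialou and Riley~\cite{KR}. Copy-robustness goes back to Behrens and Swierczek~\cite{BS}, and rules satisfying it for single-agent delegation are given in~\cite{Brill,US}. Serial dictatorship, which we use for rigid languages, is a classical mechanism~\cite{SS}. Equilibria of single-agent delegation games, with preferences over the final representative, are studied in~\cite{EGP,Cycles}.

\paragraph{Stable solutions and fixed points.}
Gatterbauer and Suciu~\cite{GS} study databases whose users copy values along ranked trust links. Their stable solutions require each value to have a derivation that no more trusted source contradicts. Our justified sets extend this condition from copying to monotone functions. We compute them by a nested fixed point, as in the standard algorithm for B\"uchi games~\cite{GTW}. Our reduction uses two familiar devices from the stable model semantics of logic programs~\cite{GL}: an even cycle of negations encodes a choice, and an odd one prevents stability.

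\section{Smart voting}\label{sec:model}

\subsection{Smart ballots and languages}

Let $\N$ be a set of $n$ agents and $\D$ a finite domain of at least two alternatives. A \emph{language} $\Lang$ is a set of functions $F:\D^k\to\D$, with $k\ge1$, that contains the identity $\id$. Since dummy arguments can be dropped, we assume that each function depends on all its arguments. We write $\Liquid=\{\id\}$.

\begin{definition}[Smart ballot~\cite{CGN}]
A \emph{ballot} of agent $a$ is a list $B_a=(F_a^1>\dots>F_a^{\ell_a})$ of pairwise inequivalent \emph{entries}. The last entry is a constant, her \emph{backup}. Each earlier entry is a function of $\Lang$ applied to distinct agents other than $a$, its \emph{delegates}. If $\ell_a=1$, then $a$ is a \emph{direct voter}. A \emph{profile} consists of one ballot per agent.
\end{definition}

We regard entries as functions on $\D^\N$. A partial vector of votes \emph{determines} an entry if the entry has the same value on all its completions. This value is the \emph{necessary winner}. We assume that its existence and value can be computed in polynomial time, as is the case for finite languages and for the complete DNFs of~\cite{CGN}.

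A \emph{restriction} of a function is obtained by fixing some of its arguments, possibly none. We freely use restrictions in ballots, with the understanding that the fixed arguments are supplied by additional direct voters.

\begin{definition}
A language is
\begin{itemize}
\item \emph{binary monotone} if $\D=\{0,1\}$ and its functions are non-decreasing;
\item \emph{rigid} if no unary restriction of any of its functions is constant;
\item \emph{neutral} if, for each of its functions $F$ and each permutation $\pi$ of $\D$, it contains $\pi(F(\pi^{-1}x_1,\dots,\pi^{-1}x_k))$.
\end{itemize}
\end{definition}

In a rigid language, an entry is determined only when all its delegates have votes. On $\{0,1\}$, rigidity says that flipping any input flips the output, so the functions are parities and their negations.

\subsection{Unravelling procedures}

A \emph{certificate} $\cert$ selects a level $\cert_a\in\{1,\dots,\ell_a\}$ for each agent. A \emph{run} of $\cert$ is a sequence of distinct agents who receive votes one after the other: the entry $F_a^{\cert_a}$ of each agent must be determined by the votes of her predecessors, and its necessary winner becomes her vote. The next lemma is a variant of Proposition~1 of~\cite{CGN}.

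\begin{lemma}\label{lem:runs}
An agent receives the same vote in all runs of $\cert$ that contain her. If $\rho$ and $\rho'$ are runs, then so is $\rho$ followed by the remaining agents of $\rho'$, in their order.
\end{lemma}
\begin{proof}
Suppose that $a$ is the first agent of $\rho$ to receive a different vote in $\rho'$. The two partial vectors that determine her entry agree wherever both are defined. They therefore have a common completion and the same necessary winner, a contradiction. The second claim holds because additional votes do not change a necessary winner.
\end{proof}

In particular, a longest run, or a longest run avoiding a given agent, can be found greedily. A certificate is \emph{consistent} if it has a \emph{full} run, containing all agents. The resulting vector $X\in\D^\N$ is its \emph{outcome}. A consistent $\cert$ is \emph{Pareto optimal} if it is not \emph{dominated}, that is, if no consistent $\cert'\ne\cert$ has $\cert'_a\le\cert_a$ for all $a$.

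An \emph{unravelling procedure} for $\Lang$ returns, possibly at random, a consistent certificate for every profile in $\Lang$, with any number of agents. It is Pareto optimal if it only returns Pareto optimal certificates. The rules \minsum{} and \minmax{} minimise $\sum_a\cert_a$ and $\max_a\cert_a$ over consistent certificates.

\subsection{Faithful certificates}

\begin{definition}[Faithful certificate]
A consistent certificate $\cert$ is \emph{faithful} if, for every agent $a$ and level $j<\cert_a$, no run of $\cert$ avoiding $a$ determines $F_a^j$. Its outcome is then called a faithful outcome.
\end{definition}

Thus, each delegation that an agent skips could only have been evaluated after her own vote was known.

\begin{example}\label{ex:main}
On $\D=\{0,1\}$, let $B_z=(0)$, $B_a=(z>1)$, $B_t=(u_1>0)$, and
\[
B_{u_i}=(a\vee w_i>1),\qquad B_{w_i}=(u_i>1)\qquad\text{for }i=1,2.
\]
If $a$ follows $z$, then each pair $u_i,w_i$ needs a backup. If $a$ uses her backup, then everybody else can have their first choice. Hence \minsum{} assigns $1$ to $a$, although the agent she trusts votes directly for $0$. This certificate is also optimal for \minmax{}.

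The greedy procedures of~\cite{CGN} assign $0$ to $z$ and $a$, and then turn to second entries. Each of them can assign $t$ her backup, although nobody depends on $t$. In a faithful certificate, exactly one agent of each pair uses her backup, and nobody else does. Then $z$ and $a$ vote $0$ and all others vote $1$.
\end{example}

Consider the game in which each agent chooses a level of her own ballot. Her cost is that level if she occurs in some run, and it is infinite otherwise.

\begin{proposition}\label{prop:nash}
The faithful certificates are the pure Nash equilibria of this game. They are Pareto optimal, and no coalition can deviate from one of them so that all its members gain.
\end{proposition}
\begin{proof}
An equilibrium is consistent, because a backup always has finite cost. A move by $a$ to level $j$ has finite cost exactly when some run avoiding $a$ determines $F_a^j$. This proves the first claim.

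Now let $\cert$ be faithful, and suppose that in $\cert'\ne\cert$ every agent whose level changes gains. Take a run of $\cert'$ containing such an agent, and let $a$ be the first one in it. Her predecessors form a run of $\cert$ that avoids $a$ and determines her entry at level $\cert'_a<\cert_a$, a contradiction. A dominating certificate would be a deviation of this kind.
\end{proof}

\section{Computational complexity of Pareto optimal unravellings}\label{sec:complexity}

We first give algorithms for binary monotone languages and for rigid languages. We then prove hardness for all other binary or neutral languages.

\subsection{Monotone ballots}

In this subsection $\Lang$ is binary monotone. For $x\in\{0,1\}$ let $\bar x=1-x$. For $A\subseteq\N$ and an entry $F$, write $A\models_x F$ if $F$ has value $x$ when $A$ votes $x$ and everybody else votes $\bar x$. This relation is preserved when $A$ grows, and
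\begin{equation}\label{eq:dual}
A\not\models_x F\quad\Longleftrightarrow\quad\N\setminus A\models_{\bar x}F.
\end{equation}
By monotonicity, a partial vector has necessary winner $x$ for $F$ exactly when its set $U$ of $x$-voters satisfies $U\models_xF$. So the algorithms below only need to evaluate entries on complete vectors.

\begin{definition}[Justified set]
An agent $a\in A$ is \emph{$x$-supported by $U$ within $A$} if, for some level $k$,
\[
U\models_xF_a^k\qquad\text{and}\qquad A\models_xF_a^j\ \text{ for all }j<k.
\]
Let $\Gamma_x(A)$ be the set obtained from $U=\emptyset$ by adding such agents to $U$ for as long as possible. The set $A$ is \emph{$x$-justified} if $\Gamma_x(A)=A$.
\end{definition}

In words, the members of a justified set can derive the vote $x$ one by one, skipping only delegations that end up recommending $x$ anyway.

The set $\Gamma_x(A)$ is the least set closed under this rule. It is contained in $A$, and it grows with $A$. Consequently, unions of $x$-justified sets are $x$-justified. Moreover, iterating $\Gamma_x$ from $A$ reaches within $n$ steps the largest $x$-justified subset of $A$, which we denote by $J_x(A)$.

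\begin{lemma}\label{lem:char}
Let $X\in\{0,1\}^\N$ and $A_x=\{a\mid X_a=x\}$. Then $X$ is a faithful outcome if and only if $A_0$ is $0$-justified and $A_1$ is $1$-justified. In that case $F_a^1(X)=X_a$ for all $a$, and a faithful certificate with outcome $X$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
Let $\cert$ be faithful with outcome $X$, and take a full run. A vote for $x$ is determined by the earlier $x$-voters alone, so each of $A_0$ and $A_1$, in the order of this run, is itself a run. Let $a\in A_x$ and $j<\cert_a$. If $A_x\not\models_xF_a^j$, then by~\eqref{eq:dual} the run $A_{\bar x}$ determines $F_a^j$. This run avoids $a$, contrary to faithfulness. Hence every $a\in A_x$ is $x$-supported within $A_x$ by the $x$-voters preceding her, and $A_x$ is $x$-justified.

Conversely, suppose that both sets are justified. For $a\in A_x$, let $\cert_a$ be the level $k$ used when adding $a$ to $\Gamma_x(A_x)$. The two orders of addition together form a full run. Thus:
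\begin{equation}\label{eq:inv}
\cert\text{ is consistent with outcome }X,\ \text{ and }F_a^j(X)=X_a\text{ for all }a\text{ and }j\le\cert_a.
\end{equation}
If $\cert$ is not faithful, find an agent $a$, a level $j<\cert_a$ and a run $\rho$ avoiding $a$ that determines $F_a^j$. Set $\cert_a:=j$. The votes along $\rho$ agree with $X$, so the necessary winner is $F_a^j(X)=X_a$. Now list $\rho$, then $a$, then the remaining agents in the order of an old full run. Each remaining agent still has all her old predecessors before her, with unchanged votes. This is therefore a full run of the new certificate, and~\eqref{eq:inv} is preserved. Each such step takes polynomial time and decreases $\sum_a\cert_a$. After at most $\sum_a\ell_a$ steps the certificate is faithful.
\end{proof}

We must now partition $\N$ into two justified sets. The next lemma shows that the agents who drop out of one side can always be justified on the other.

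\begin{lemma}\label{lem:compl}
If $\N\setminus Z$ is $x$-justified, then so are $\N\setminus\Gamma_{\bar x}(Z)$ and $\N\setminus J_{\bar x}(Z)$.
\end{lemma}
\begin{proof}
Put $A=\N\setminus Z$, $Z'=\Gamma_{\bar x}(Z)$ and $A'=\N\setminus Z'$. Since $A\subseteq A'$, we have $A=\Gamma_x(A)\subseteq\Gamma_x(A')$. It remains to consider $a\in Z\setminus Z'$. Let $k$ be the first level such that
\[
Z'\models_{\bar x}F_a^k\qquad\text{or}\qquad Z\not\models_{\bar x}F_a^k.
\]
This level exists, since a backup $\bar x$ satisfies the first condition and a backup $x$ the second. For $j<k$ we have $Z\models_{\bar x}F_a^j$ and $Z'\not\models_{\bar x}F_a^j$.

If the first condition held at level $k$, then $a$ would be $\bar x$-supported by $Z'$ within $Z$, and so $a\in Z'$. Hence the second condition holds. By~\eqref{eq:dual}, we obtain $A\models_xF_a^k$, and $A'\models_xF_a^j$ for all $j<k$. So $a$ is $x$-supported by $A$ within $A'$, and $a\in\Gamma_x(A')$. This proves that $A'$ is $x$-justified. The claim about $J_{\bar x}(Z)$ follows by iteration.
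\end{proof}

These lemmas lead to the procedure $\Favour(x)$ of Algorithm~\ref{alg:favour}. The favoured alternative $x$ is fixed in advance, and could be the status quo.

\begin{algorithm}[h]
\caption{$\Favour(x)$}\label{alg:favour}
\begin{algorithmic}[1]
\State $U:=\N$
\Repeat
  \State $A:=U$;\quad $U:=\emptyset$
  \While{some $a\in A\setminus U$ is $x$-supported by $U$ within $A$}
    \State add $a$ to $U$
  \EndWhile
\Until{$U=A$}
\State let $X$ assign $x$ to $A$ and $\bar x$ to $\N\setminus A$
\State \Return the certificate for $X$ given by Lemma~\ref{lem:char}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:mon}
For every binary monotone profile, the faithful outcomes form a non-empty lattice under the coordinatewise order. In each of them, every agent's vote equals the value of her first entry. The procedures $\Favour(0)$ and $\Favour(1)$ return, in polynomial time, faithful certificates for the least and the greatest of these outcomes.
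\end{theorem}
\begin{proof}
The empty set is $\bar x$-justified. By Lemma~\ref{lem:compl}, with $x$ and $\bar x$ exchanged, so is $\N\setminus J_x(\N)$. By Lemma~\ref{lem:char}, there is thus a faithful outcome whose set of $x$-voters is $J_x(\N)$, and this set contains the $x$-voters of every faithful outcome. The algorithm computes it with $O(n^2\sum_a\ell_a)$ evaluations of entries. Lemma~\ref{lem:char} supplies the certificate and the claim about first entries.

Given two faithful outcomes, let $A$ be the union of their sets of $x$-voters, and put $Z=J_{\bar x}(\N\setminus A)$. As $A$ is $x$-justified, the two lemmas show that $Z$ is the set of $\bar x$-voters of a faithful outcome. Every faithful outcome in which $A$ votes $x$ has its $\bar x$-voters inside $Z$. Taking $x=1$ gives the join, and taking $x=0$ gives the meet.
\end{proof}

\begin{example}
In Example~\ref{ex:main}, $\Favour(0)$ first computes $\Gamma_0(\N)=\{z,a,t\}$. In the next round $t$ drops out, since she may no longer skip $u_1$. The set $\{z,a\}$ is $0$-justified, and the procedure stops.
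\end{example}

\begin{remark}
Suppose that the final voting rule is monotonic. Applying it to the two extreme outcomes shows whether the winner depends on the choice of a faithful certificate.
\end{remark}

\subsection{Rigid ballots}

Let $\Lang$ be rigid, on any finite domain. The procedure \Serial{} visits the agents in a fixed order and maintains an acyclic directed graph on $\N$, initially without arcs. An entry is \emph{available} to $a$ if adding arcs from $a$ to its delegates keeps the graph acyclic. A backup is always available. Each agent receives her best available entry, and its arcs are added.

\begin{proposition}\label{prop:serial}
On rigid profiles, \Serial{} returns a faithful certificate in polynomial time.
\end{proposition}
\begin{proof}
The procedure performs at most one acyclicity test per entry. A reverse topological order of the final graph is a full run. Any entry skipped by $a$ has a delegate with a path to $a$ in this graph. By rigidity, a run determining that entry contains the whole path, and hence contains $a$.
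\end{proof}

\subsection{The remaining languages}

Let $H$ be the set of non-constant unary restrictions of functions of $\Lang$. A \emph{chain} is a composition of members of $H$. The following lemma holds on every finite domain.

\begin{lemma}\label{lem:proj}
If $H=\{\id\}$, then $\Lang$ is binary monotone or $\Lang=\Liquid$.
\end{lemma}
\begin{proof}
On a binary domain, a non-monotone function has negation as a restriction. Now let $|\D|\ge3$ and $F\in\Lang$. Some restriction of $F$ to its first argument is $\id$. Suppose that another is constant. Changing the other arguments one at a time, we find a binary restriction $f$ with $f(\cdot,y)=\id$ and $f(\cdot,y')\equiv z$. Choose $x\notin\{y,z\}$. Then $f(x,\cdot)$ takes both values $x$ and $z$, so it is $\id$. This gives $x=f(x,y)=y$, a contradiction. Hence $F$ always returns its first argument, and $F=\id$.
\end{proof}

If $\Lang$ is not rigid, some function has both a constant and a non-constant restriction to the same argument. Changing the other arguments one at a time, we obtain a binary restriction $g$ and values $\alpha,\alpha',\gamma$ such that
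\begin{equation}\label{eq:switch}
g(\alpha,\cdot)\equiv\gamma\qquad\text{and}\qquad g(\alpha',\cdot)\text{ is not constant}.
\end{equation}
The first argument of $g$ acts as a switch: the value $\alpha$ cuts a cycle through the second argument.

For the next three lemmas, $\Lang$ is binary or neutral, and it is neither rigid nor binary monotone. We fix $g,\alpha,\alpha',\gamma$ as in~\eqref{eq:switch}.

\begin{lemma}\label{lem:gate}
For all values $x\ne x'$ and $y\ne y'$, there are chains $p,q,r$ with $p(x)=\alpha$ and
\[
r\bigl(g(p(x'),q(y))\bigr)=r(\gamma)\ne r\bigl(g(p(x'),q(y'))\bigr).
\]
In particular, $g(p(x'),\cdot)$ is not constant, $p(x)\ne p(x')$, and $q(y)\ne q(y')$.
\end{lemma}
\begin{proof}
Suppose first that all members of $H$ are permutations. By Lemma~\ref{lem:proj}, one of them is not $\id$. Hence any value can be sent to any other by a member of $H$: use negation if $|\D|=2$, and neutrality otherwise.

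Since $g(\alpha',\cdot)$ is a permutation, there is a unique $\beta$ with $g(\alpha',\beta)=\gamma$. The restriction $g(\cdot,\beta)$ is not injective, so it is constantly $\gamma$. For $t\ne\beta$, the restriction $g(\cdot,t)$ is not constant, so it is a permutation sending $\alpha$ to $\gamma$. Thus $g(s,t)=\gamma$ exactly when $s=\alpha$ or $t=\beta$. Choose $p,q\in H$ with $p(x)=\alpha$ and $q(y)=\beta$, and take $r=\id$.

Suppose now that some member of $H$ is not injective. Then $|\D|\ge3$, so $\Lang$ is neutral. Therefore, for all distinct $s,s',t$, there is $h\in H$ with
\begin{equation}\label{eq:merge}
h(s)=h(s')\ne h(t).
\end{equation}
For ordered pairs $P,Q$ of distinct values, write $P\to Q$ if a chain sends $P$ to $Q$. This relation is reflexive, transitive and invariant under permutations of $\D$. It is also symmetric: if $P\to Q$ and $Q=\pi P$, then $Q\to\pi^2P\to\pi^3P\to\dots\to P$.

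By~\eqref{eq:merge}, the pairs $(s,t)$ and $(s',t)$ are equivalent, since they are sent to the same pair. So are $(t,s)$ and $(t,s')$. With at least three values, these moves connect all ordered pairs of distinct values.

Choose $\beta'$ with $g(\alpha',\beta')\ne\gamma$, and then $\beta$ with $g(\alpha',\beta)\ne g(\alpha',\beta')$. Let $p$ send $(x,x')$ to $(\alpha,\alpha')$, and let $q$ send $(y,y')$ to $(\beta,\beta')$. If $g(\alpha',\beta)=\gamma$, take $r=\id$. Otherwise obtain $r$ from~\eqref{eq:merge}.
\end{proof}

We reduce from satisfiability. Pareto optimal certificates always exist, so we must ensure that \emph{each} of them reveals a satisfying assignment when there is one. We use three copies of the formula. Until a satisfying assignment is found, at most one copy can avoid any of its backups. A satisfying assignment in the next copy would relieve that copy of all its backups, at no cost to anyone else.

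\paragraph{The formulas.}
Let $\psi$ be a CNF with at least one clause and no empty clause. For $i\in\mathbb Z_3$, let $V^i$ consist of an \emph{atom} $e^i$ and an atom $\lambda^i$ for each literal $\lambda$ over the variables of $\psi$. Let $V=V^0\cup V^1\cup V^2$. Replacing each literal $\lambda$ of $\psi$ by the atom $\lambda^i$ gives a negation-free formula $\psi^i$. Writing $\bar\lambda$ for the complement of $\lambda$, define
\begin{align*}
G^i&=\psi^i\wedge\neg e^{i+1},\\
\varphi_{e^i}&=G^{i+1}\vee\neg e^{i+1},\\
\varphi_{\lambda^i}&=G^{i+1}\vee(e^i\wedge\neg\bar\lambda^i).
\end{align*}
All formulas are written with binary connectives. The displayed order of the operands matters.

\paragraph{The profile.}
Fix $\delta\ne\gamma$. Each atom $v\in V$ has two agents, with ballots
\[
B_{u_v}=(g(s_v,w_v)>\delta),\qquad B_{w_v}=(u_v>\delta).
\]
The agent $s_v$ reports the value of $\varphi_v$, and is constructed as follows.

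A \emph{signal} for a formula is an agent together with disjoint non-empty sets of \emph{on-values} and \emph{off-values}. It is \emph{simple} if both sets are singletons. Agent $w_v$ is a simple signal for $v$, with on-value $\gamma$ and off-value $\delta$. With these values exchanged, she is also a signal for $\neg v$. Every other signal is a fresh agent with one delegation, and with an off-value as her backup. There are two kinds.

\begin{itemize}
\item A \emph{relay} of a signal $s$ delegates to $h(s)$, where $h\in H$ maps the on-values and off-values of $s$ to disjoint sets. These images are her on-values and off-values, and her formula is that of $s$. To relay a signal along a chain, we use one relay for each map of the chain, and at least one relay in total.

\item A \emph{gate} for $\theta_1\wedge\theta_2$ is built from simple signals for $\theta_1$ and $\theta_2$, with off-values $x,y$ and on-values $x',y'$. Take $p,q,r$ from Lemma~\ref{lem:gate}, and relay the two signals along $p$ and $q$. The gate delegates to $g$ applied to the two results. Her off-values are $\gamma$ and $g(p(x'),q(y))$, and her on-value is $g(p(x'),q(y'))$. Relaying her along $r$ gives a simple signal. A gate for $\theta_1\vee\theta_2$ is built by exchanging ``on'' and ``off'' in this description. Her backup is still an off-value.
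\end{itemize}

The delegation of a gate has two properties:
\begin{enumerate}
\item[(G1)] If each input is on or off, its value is on or off according to the truth table of the connective.
\item[(G2)] It is determined by its first input alone if that input is off for a conjunction, or on for a disjunction.
\end{enumerate}

For each $v$, build a simple signal for $\varphi_v$. Apply Lemma~\ref{lem:gate} with $x$ its on-value and $x'$ its off-value, and relay it along $p$. The resulting agent is $s_v$. Her on-value is $\alpha$, and her off-value $\alpha_v$ is such that $g(\alpha_v,\cdot)$ is not constant.

Only finitely many chains are needed, and they can be fixed in advance. So the profile can be built in polynomial time, using finitely many functions of $\Lang$.

\medskip
Given a consistent certificate, let $T$ be the set of atoms $v$ for which both $u_v$ and $w_v$ use their first entries. Fix a full run, and order $T$ by the positions of the agents $w_v$. For $P\subseteq T$, let $\theta[P]$ be the value of $\theta$ when each unnegated atom $v$ is read as ``$v\in P$'' and each $\neg v$ as ``$v\notin T$''. This value is monotone in $P$.

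\begin{lemma}\label{lem:sound}
In every consistent certificate, $w_v$ votes $\gamma$ if $v\in T$ and $\delta$ otherwise. Moreover, either $T\subseteq V^i$ for some $i$, or a satisfying assignment of $\psi$ can be computed from the certificate in polynomial time.
\end{lemma}
\begin{proof}
We prove the first claim by induction along the run, together with the following invariant. Every signal is on or off, and if a signal for $\theta$ is on, then $\theta[P]$ is true, where $P$ consists of the atoms $v\in T$ whose $w_v$ has voted so far.

A relay or gate who uses her backup is off. If she uses her delegation, her vote is its value on any completion of the earlier votes. Complete missing input signals with off-values, and missing direct voters with their own votes. The invariant then follows from the definition of a relay, or from (G1).

Consider now $w_v$. If $v\notin T$, she receives $\delta$ from her own backup or from that of $u_v$. If $v\in T$, then $u_v$ precedes $w_v$, so $g(s_v,w_v)$ was determined without $w_v$. As $g(\alpha_v,\cdot)$ is not constant, $s_v$ had already voted, and not for $\alpha_v$. Hence $s_v$ is on, and both $u_v$ and $w_v$ vote $\gamma$. In both cases the invariant holds for the two signals carried by $w_v$. We have also shown that
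\begin{equation}\label{eq:derive}
\varphi_v[P_v]\text{ is true for every }v\in T,
\end{equation}
where $P_v$ is the set of atoms of $T$ before $v$.

Suppose that $G^i[P]$ is true for some $i$ and some initial segment $P$ of $T$. Choose them with $P$ as short as possible. For every $v\in P$, it is then the second disjunct of $\varphi_v$ that is true in~\eqref{eq:derive}. In particular, $\lambda^i\in P$ implies $\bar\lambda^i\notin T$. So $\{\lambda\mid\lambda^i\in P\}$ contains no complementary literals. It meets every clause because $\psi^i[P]$ is true, and it extends to a satisfying assignment.

Otherwise, the second disjunct is true in~\eqref{eq:derive} for every $v\in T$. Then $e^i\in T$ implies $e^{i+1}\notin T$, so $T$ contains at most one of the three atoms $e^i$. Also, $\lambda^i\in T$ implies $e^i\in T$. Hence $T$ lies within one $V^i$.
\end{proof}

\begin{lemma}\label{lem:complete}
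Let $\tau$ satisfy $\psi$, let $i\in\mathbb Z_3$, and put
\[
T^*=\{e^i\}\cup\{\lambda^i\mid\lambda\text{ is true under }\tau\}\cup V^{i-1}.
\]
Choose one of $u_v,w_v$ for each $v\notin T^*$. The certificate in which the chosen agents use their backups, and all others use their first entries, is consistent. If $u_v$ is chosen for every $v\notin T^*$, it is faithful.
\end{lemma}
\begin{proof}
We describe a full run. Begin with the direct voters and the chosen agents. Every $w_v$ with $v\notin T^*$ now has, or can be given, the vote $\delta$. This covers all of $V^{i+1}$. Thus the signals for $\psi^{i+1}$ evaluate to off, and by (G2) so do those for $G^{i+1}$.

The signals for $\neg e^{i+1}$ are on. Hence $s_v$ is on for $v=e^i$, and $u_v,w_v$ receive $\gamma$. The same then happens for each $v=\lambda^i$ with $\lambda$ true under $\tau$, since $\bar\lambda^i\notin T^*$.

Now $w_v$ has voted for all $v\in V^i\cup V^{i+1}$, and the signals for $G^i$ evaluate to on. By (G2), $s_v$ is on for every $v\in V^{i-1}$, so these pairs also receive $\gamma$. At this point every $w_v$ has voted. We finish with the remaining signals and then the remaining agents $u_v$.

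By (G1), $s_v$ is on exactly when $\varphi_v[T^*]$ is true. We check that it is false for all $v\notin T^*$. The formula $G^{i+1}$ is false, and so is $G^{i+2}$, which has the conjunct $\neg e^i$. This disposes of the first disjuncts. The second disjunct fails for $\lambda^i\notin T^*$ because $\bar\lambda^i\in T^*$. It fails for $e^{i+1}$ because $e^{i+2}\in T^*$, and for $\lambda^{i+1}$ because $e^{i+1}\notin T^*$.

Suppose that the chosen agents are the $u_v$. A run avoiding a chosen $u_v$ also avoids $w_v$, and in it $s_v$ is absent or votes $\alpha_v$. It therefore does not determine $g(s_v,w_v)$, and the certificate is faithful.
\end{proof}

We can now prove the dichotomy.

\begin{theorem}\label{thm:main}
Let $\Lang$ be any language on a binary domain, or a neutral language on any finite domain.
\begin{enumerate}
\item[(a)] If $\Lang$ is rigid or binary monotone, then every profile has a faithful, and hence Pareto optimal, certificate that can be found in polynomial time.
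\item[(b)] Otherwise, deciding whether a profile has a faithful certificate is NP-complete. Moreover, unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time procedure for $\Lang$ is Pareto optimal. Both statements hold even when each ballot has at most one delegation.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Theorem~\ref{thm:mon} and Propositions~\ref{prop:nash} and~\ref{prop:serial}. For (b), use the profile built from $\psi$.

Suppose that $\psi$ is satisfiable, and let $\cert$ be consistent with $T\subseteq V^{i-1}$ for some $i$. Then $T$ is a proper subset of the set $T^*$ of Lemma~\ref{lem:complete}. For each $v\notin T^*$, choose one of $u_v,w_v$ who uses her backup in $\cert$. The lemma gives a consistent certificate in which nobody is worse off, and in which an agent of the pair of $e^i$ is better off. So $\cert$ is dominated. By Lemma~\ref{lem:sound}, every Pareto optimal certificate therefore yields a satisfying assignment. We could thus decide satisfiability by running a Pareto optimal procedure once and checking whether its certificate yields such an assignment.

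Faithfulness can be checked in polynomial time by computing longest runs, so the existence problem is in NP. If $\psi$ is satisfiable, Lemma~\ref{lem:complete} provides a faithful certificate. Suppose that $\psi$ is unsatisfiable and that $\cert$ is faithful. By Lemma~\ref{lem:sound}, $T\subseteq V^i$ for some $i$. Let $v=e^{i+1}$, so that
\[
\varphi_v=(\psi^{i+2}\wedge\neg e^i)\vee\neg e^{i+2}.
\]
Start a run with the direct voters. For each $v'\in V^{i+2}$, add $w_{v'}$, preceded by $u_{v'}$ if $w_{v'}$ does not use her own backup. All these agents vote $\delta$.

By faithfulness, an agent outside the run whose first entry is determined by the run must use that entry, and can be appended. In this way we append the signals evaluating $\psi^{i+2}$ to off, and then, by (G2), those evaluating the first disjunct of $\varphi_v$ to off. The second disjunct evaluates to on, so we reach $s_v$ with the vote $\alpha$. We then append $u_v$ and $w_v$, who must both use their first entries. Hence $v\in T$, contradicting $T\subseteq V^i$.
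\end{proof}

The next example shows that Theorem~\ref{thm:mon} does not extend to monotone functions on three ordered alternatives.

\begin{example}\label{ex:median}
Let $\D=\{0,1,2\}$, and let $\med$ be the median of three values. A \emph{block} with input agent $s$ and output agent $o$ has the ballots
\begin{align*}
B_u&=(\med(s,w,1)>2), & B_w&=(u>2),\\
B_{u'}&=(\med(w,w',2)>0), & B_{w'}&=(u'>0),\\
B_o&=(\med(w',0,1)>0).
\end{align*}
Join three blocks in a ring, and suppose that there is a faithful certificate. Outputs always vote $0$ or $1$. Call an output \emph{local} if she occurs in a run using only her own block and direct voters. The first output in a full run is local.

Suppose that $s$ is local. If $s$ votes $1$, faithfulness gives $w=1$. Then $u'$ or $w'$ must use her backup, so $w'=0$, and faithfulness gives $o=0$. If $s$ votes $0$, then $u$ or $w$ must use her backup, so $w=2$, and faithfulness gives $w'=2$ and $o=1$. In both cases $o$ is local and votes $1-s$. This is impossible around a ring of odd length.
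\end{example}

\section{Comparing the incentives of ballot languages}\label{sec:incentives}

In this section $\Lang$ is any language on any finite domain, and running time is unrestricted. An agent may manipulate in order to promote an alternative, or in order to have a preferred delegation used. We consider these two aims in turn.

\subsection{Participation axioms}

\begin{definition}[Cast-participation]
A procedure satisfies \emph{cast-participation} if, whenever an agent replaces her ballot by a direct vote for some $y\in\D$, no agent becomes less likely to vote $y$ in the outcome.
\end{definition}

For a deterministic procedure, this says that the set of $y$-voters can only grow. On a binary issue, it is then equivalent to satisfying the axiom of~\cite{CGN} with every monotonic voting rule, since these rules include the dictatorships.

A deterministic procedure is \emph{copy-robust} if the outcome is unchanged when an agent replaces her ballot by a direct vote for the alternative she was assigned. Its outcomes are \emph{anonymous} if renaming the agents permutes the outcome accordingly.

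\begin{proposition}\label{prop:favour}
On binary monotone profiles, $\Favour(x)$ satisfies cast-participation, is copy-robust, and has anonymous outcomes.
\end{proposition}
\begin{proof}
The set $A=J_x(\N)$ does not depend on the names of the agents. Let $A'$ be the corresponding set after agent $a$ switches to a direct vote.

Suppose that she votes $x$. She is now $x$-supported by the empty set, so $A$ remains $x$-justified and $A\subseteq A'$. Assume in addition that $a\in A$. In the old profile, $\Gamma_x(A')$ contains $A$, and thus $a$. It is also closed under the rules for adding the other agents, which have not changed. Hence it contains the new $\Gamma_x(A')$, which is $A'$. So $A'$ was $x$-justified in the old profile, and $A'=A$.

Suppose that she votes $\bar x$. The $x$-justified sets of the new profile are exactly the old ones that avoid $a$. Hence $A'\subseteq A$, with equality if $a\notin A$.
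\end{proof}

It follows that an agent who is assigned $y$ cannot create additional $y$-voters by any change of ballot. This is a binary counterpart of guru-participation. Choosing $x$ by a fair coin treats the alternatives equally, while keeping faithfulness and cast-participation.

\begin{proposition}\label{prop:serialcast}
On \Liquid{} profiles, \Serial{} satisfies cast-participation.
\end{proposition}
\begin{proof}
Execute the procedure in parallel on a profile and on the profile in which $a$ votes directly for $y$. At any stage, let $R(b)$ and $R'(b)$ be the ends of the maximal paths from $b$ in the two graphs. We show that $R'(b)\in\{a,R(b)\}$ for all $b$. This holds initially, and once $R'(b)=a$ it remains so.

At the turn of $a$, only agents with $R(b)=a$ are affected, and they have $R'(b)=a$. At the turn of $t\ne a$, a delegate $d$ is available in the first execution exactly when $R(d)\ne t$. In that case $R'(d)\ne t$ as well. So in the second execution $t$ either makes the same choice as in the first, or picks a delegate $d$ with $R(d)=t\ne R'(d)$, and then $R'(d)=a$. Both cases preserve the claim.

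In the end, each agent votes for the backup of the last agent on her path. So each vote is unchanged or becomes $y$.
\end{proof}

\begin{theorem}\label{thm:cast}
A language has a Pareto optimal procedure satisfying cast-participation if and only if it is binary monotone or \Liquid{}. In those cases the procedure can be deterministic, faithful and polynomial-time.
\end{theorem}
\begin{proof}
The two propositions give the positive part. For any other language, Lemma~\ref{lem:proj} provides $h\in H$ and $y\in\D$ with $h(y)\ne y$. Let $B_a=(h(b)>y)$ and $B_b=(h(a)>y)$. As $h$ is not constant, every consistent certificate uses one of the two backups. Without loss of generality, $b$ votes $y$ with positive probability. If $a$ switches to a direct vote for $y$, Pareto optimality forces $b$ to use her first entry. She then votes $h(y)\ne y$ with certainty.
\end{proof}

For instance, the theorem excludes the relative majority delegations on $\{0,1,*\}$ considered in~\cite{CGN}, where $*$ is abstention. One can take $y=1$, because a vote for $1$ against a fixed vote for $0$ produces $*$.

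\subsection{Truthful rankings}

\begin{definition}[Truthfulness]
A procedure is \emph{truthful} if, for every profile, agent $a$ and level $k$, no change of her ballot increases the probability that she is assigned one of the first $k$ entries of her original ballot.
\end{definition}

\begin{theorem}\label{thm:truth}
A language has a truthful Pareto optimal procedure if and only if it is rigid. In that case the procedure can be deterministic, faithful and polynomial-time.
\end{theorem}
\begin{proof}
Under \Serial{}, the entries available to an agent depend only on the ballots of earlier agents, and she receives the best of them on her ballot. So it is truthful, and Proposition~\ref{prop:serial} gives the other properties.

Suppose that $\Lang$ is not rigid, and take $g,\alpha,\alpha'$ from~\eqref{eq:switch}. Let $d$ vote directly for $\alpha$, and let
\begin{align*}
B_{u_1}&=(g(w_2,w_1)>d>\alpha'), & B_{w_1}&=(u_1>d>\alpha'),\\
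B_{u_2}&=(g(w_1,w_2)>d>\alpha'), & B_{w_2}&=(u_2>d>\alpha').
\end{align*}
For each of these four agents $b$, let $\cert^b$ assign $b$ her second entry and everybody else their first. This certificate is consistent. Indeed, if $b\in\{u_1,w_1\}$, then $w_1$ receives $\alpha$, which determines $u_2$, then $w_2$, and then $u_1$ if necessary. The other case is symmetric.

The four agents cannot all use their first entries, as $g$ is not constant. Hence every consistent certificate equals, or is dominated by, some $\cert^b$. A Pareto optimal procedure therefore returns some $\cert^a$ with probability at least $1/4$. By symmetry, assume that $a\in\{u_1,w_1\}$.

Let $a$ delete $d$ from her ballot, and consider a consistent certificate in which she uses her backup. If the other three agents used their first entries, then $w_1$ would vote $\alpha'$, and each of $u_2,w_2$ would have to precede the other. So some $b\ne a$ does not use her first entry, and $\cert^b$ dominates the certificate. The procedure must thus give $a$ her first entry with probability $1$, instead of at most $3/4$.
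\end{proof}

The only monotone parity function is the identity. Theorems~\ref{thm:cast} and~\ref{thm:truth}, with \Serial{} for the converse, therefore characterise liquid democracy among all languages.

\begin{corollary}\label{cor:liquid}
A language has a truthful Pareto optimal procedure satisfying cast-participation if and only if it is \Liquid{}.
\end{corollary}

\subsection{Discussion}

Table~\ref{tab:summary} collects the results. On a binary issue, assuming $\mathrm P\ne\mathrm{NP}$, Pareto optimal unravelling is tractable exactly when it is compatible with at least one of the two incentive properties.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Language & Polynomial time & Cast-participation & Truthfulness\\
\midrule
\Liquid{} & yes & yes & yes\\
Other binary monotone & yes & yes & no\\
Other rigid & yes & no & yes\\
All remaining & no$^\dagger$ & no & no\\
\bottomrule
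\end{tabular}
\caption{Properties that a Pareto optimal procedure can have. One procedure attains all the positive entries of a row. $^\dagger$For deterministic procedures and binary or neutral languages, unless $\mathrm P=\mathrm{NP}$.}
\label{tab:summary}
\end{table}

For majority or threshold delegations on a binary issue, \Favour{} removes the choice between tractability and Pareto optimality. It does not minimise the sum of ranks: with $m$ pairs in Example~\ref{ex:main}, a faithful certificate skips $m$ delegations while \minsum{} skips one. However, those $m$ agents all vote as their first choices recommend, whereas the agent overruled by \minsum{} does not.

\section{Conclusion}

We have determined, for binary issues and for neutral languages, when smart ballots can always be unravelled according to their intended meaning. Assuming $\mathrm P\ne\mathrm{NP}$, these are also exactly the cases in which any Pareto optimal unravelling can be found in polynomial time. They include all binary monotone ballots, for which \minsum{} and \minmax{} are NP-hard in general. On every finite domain, we have also determined when Pareto optimality is compatible with each of two incentive properties.

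\paragraph{Future work.}
Theorem~\ref{thm:main} does not classify the non-neutral languages on three or more alternatives. Example~\ref{ex:median} shows that faithful certificates may not exist for medians. The complexity of finding a Pareto optimal certificate remains open for medians, and also for relative majority with abstentions. For binary monotone ballots, it would be useful to know how quickly agents who revise their own levels can reach a faithful certificate without a central authority.

\end{document}
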